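\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\re}{\operatorname{Re}}
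\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}

\title{\bf The Communication Cost of Verifying Stability\\ of Networks with Sparse or All-to-All Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits $n$ coupled linear subsystems must exchange to verify that their interconnection is stable. Each subsystem has $m$ states and knows its own block row of the system matrix. The couplings follow an interaction graph, and messages travel over a separate communication graph. Systems that decay with time constant $\tau$ and polynomially bounded overshoot must be accepted, and systems that are not Hurwitz must be rejected. Each link is charged for its expected number of bits on its worst input. We determine the optimal cost among all randomized algorithms, up to polylogarithmic factors, for every connected communication graph and every connected interaction graph that has bounded arboricity or is complete. The lower bound requires $\tau$, the exponent of the permitted overshoot, and $m/\log(2\Delta)$ to exceed an absolute constant, where $\Delta$ is the maximum degree of the interaction graph. The optimum is attained by a ``migration $+$ simulation'' algorithm, which relocates blocks of data once and then simulates the system from random initial states. The achievable link budgets are described by explicit cut conditions. On a chain, the central link must carry about $m\min\{\tau,mn\}$ bits, so verifying a lightly damped chain costs as much as transmitting its model. For all-to-all couplings, no deterministic algorithm beats centralization by more than logarithmic factors, while randomized algorithms can beat it by polynomial factors.
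\end{abstract}

\textbf{Keywords:} Distributed algorithms; stability verification; Lyapunov equations; communication complexity; data partitions.

\section{Introduction}

The model of a large network system is seldom available in one place. Each subsystem knows its own dynamics and how it is driven by the others, whereas stability is a property of the whole interconnection. Many methods have been developed to check stability from such local data. They include decompositions based on sparse Lyapunov functions \cite{zheng} and network flows that compute Lyapunov functions \cite{deng,malladi}. Certificates built from fixed local summaries can be conservative because of the information that the summaries omit \cite{peng}.

Deng, Hong, Anderson and Shi \cite{deng} posed distributed stability verification as the motivating problem for their Sylvester equation flows, and it plays the same role in the recent monograph \cite{wangshi}. They solve a Lyapunov equation over the network and test the solution for positive definiteness. They also prove a rate limitation for the ``consensus $+$ projection'' flow, and conjecture from experiments that the amount of data at each node trades off against speed. Their limitation concerns particular flows. It leaves open how much communication the task itself requires, and where the data should be placed.

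Existing bounds address different questions. Data rates have been studied for network linear equations \cite{lei}, and bit complexity for linear systems and optimization with a coordinator \cite{vww,ghadiri}. There are query lower bounds for linear systems \cite{dem} and for quantum Hurwitz testing \cite{fitz}. The lower bounds of parallel linear algebra \cite{ballard} concern schedules of prescribed arithmetic operations. Topology-dependent bounds that hold for all protocols are known for combinatorial problems such as set disjointness \cite{crr,cr}. We know of no earlier matching bounds on the communication needed for stability verification, even on a chain.

In this paper, we obtain such bounds on all communication graphs. The lower bounds hold under Assumption \ref{as:main}: the time constant $\tau$ exceeds a constant, a polynomial overshoot is permitted, and the subsystem dimension $m$ is at least a constant times $\log(2\Delta)$, where $\Delta$ is the maximum interaction degree.
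\begin{itemize}
\item[(i)] [Migration $+$ simulation] Any placement of the blocks of the system matrix yields a verification algorithm. Up to logarithmic factors, its cost is $m^2$ times the distance traveled by the blocks, plus $m\tau$ times the length of the trees needed for one matrix-vector product (Theorem \ref{th:upper}).
\item[(ii)] [Optimality among all algorithms] Suppose the interaction graph has bounded arboricity, as trees, planar graphs and graphs of bounded degree do, or is complete. Then cut conditions describe the achievable link budgets, and the best placement is optimal among all algorithms, both up to polylogarithmic factors (Theorems \ref{th:cut} and \ref{th:cost}). For other interaction graphs, the bounds differ by a further factor of the arboricity.
\item[(iii)] [Deterministic algorithms] For a complete interaction graph, collecting all data at one node is optimal among deterministic algorithms up to logarithmic factors, even when $\tau$ is constant (Theorem \ref{th:det}).
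\end{itemize}

The cost in (i) is a network version of two models from scientific computing: fine-grain hypergraph partitioning \cite{ca}, and repartitioning with migration costs \cite{cbd}. Our passage from cuts to total cost uses tree embeddings as in \cite{cr}, together with nested minimum cuts as in location theory \cite{pr}. The main new step is the lower bound across an arbitrary cut. We embed passive transmission lines in the interaction graph and attach resonators to them, so that each scalar line serves nearly $\tau$ frequencies. The resulting system loses stability when the two sides of the cut select the same frequency on the same line. A packing argument, based on the crown decomposition of \cite{casel}, shows that enough lines fit to match the cost of the best placement.

Section \ref{sec:def} defines the problem, and Section \ref{sec:alg} presents the algorithm. Section \ref{sec:lim} states the matching lower bounds, followed by examples and discussions. Section \ref{sec:det} treats deterministic algorithms, and Section \ref{sec:con} concludes. Appendix \ref{app:pre} collects the known results that we use, and the other appendices contain the proofs.

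{\em Notation}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\ee_v$ for a coordinate vector, and $\ii$ for the imaginary unit. The logarithm $\log$ has base $2$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. For a set $S$ of nodes, $\bar S$ is its complement. The symmetric difference of sets is denoted by $\triangle$.

\section{Problem Definition}\label{sec:def}

\subsection{Network System}

Let $\V=\{1,\dots,n\}$ with $n\ge2$, and consider
\begin{equation}\label{eq:sys}
\dot\y_i=\sum_{j=1}^n\D_{ij}\y_j,\qquad \y_i\in\R^m,\quad i\in\V .
\end{equation}
Put $d=mn$ and $\A=[\D_{ij}]\in\R^{d\times d}$. Node $i$ knows the blocks $\D_{ij}$, $j\in\V$.

The \emph{interaction graph} $\HH$ is a connected undirected graph on $\V$ with maximum degree $\Delta$. Let $a$ be the least integer such that the edges of $\HH$ can be oriented with all out-degrees at most $a$. This number is within a factor of two of the arboricity. It is $1$ for trees, at most $3$ for planar graphs, and always at most $\Delta$. The set of \emph{blocks} is
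\[
\Bl=\{(i,j): i=j\ \text{or}\ \{i,j\}\ \text{is an edge of}\ \HH\}.
\]
We call $\A$ \emph{admissible} if $\D_{ij}=\mathbf 0$ for $(i,j)\notin\Bl$ and $\|\A\|\le1$. The norm bound fixes the unit of time. We call $\A$ \emph{$(M,\tau)$-stable} if
\[
\|e^{\A t}\|\le Me^{-t/\tau}\qquad\text{for all }t\ge0 .
\]

\subsection{A Motivating Example}

The procedure of \cite{deng} seeks a positive definite solution of
\begin{equation}\label{eq:lyap}
\A\X+\X\A^T=-\I .
\end{equation}
Suppose such a solution exists and $\|\X\|\le\tau/2$. Testing \eqref{eq:lyap} on the eigenvectors of $\X$ gives $\X\succeq\I/2$. The Lyapunov function $\y^T\X\y$ for $\dot\y=\A^T\y$ then shows that $\A$ is $(\sqrt\tau,\tau)$-stable. Conversely, for an $(M,\tau)$-stable matrix, \eqref{eq:lyap} has a positive definite solution of norm at most $M^2\tau/2$.

The flows for \eqref{eq:lyap} repeatedly exchange $d\times d$ matrices, although the desired output is one bit. We ask what this bit costs when the method is unrestricted.

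\subsection{Problem of Interest}

The \emph{communication graph} $\G=(\V,\E)$ is connected and undirected, and link $e$ has a price $p_e>0$ per bit. The graphs, the prices and $m,M,\tau$ are known to all nodes.

An algorithm runs for a prescribed finite number of synchronous rounds and may use a public random string. Local computation and memory are unrestricted. The number and directions of the bits sent over a link in a round are determined by the random string and the earlier bits on that link. Thus silence carries no information. The algorithm is a \emph{verifier} if all nodes output the same verdict and, for every admissible $\A$, it
\begin{itemize}
\item[(i)] accepts with probability at least $2/3$ when $\A$ is $(M,\tau)$-stable;
\item[(ii)] rejects with probability at least $2/3$ when $\A$ is not Hurwitz.
\end{itemize}

A verifier \emph{meets the budget} $b=(b_e)_{e\in\E}$ if, for every admissible $\A$ and every link $e$, the expected number of bits sent over $e$ is at most $b_e$. Such a budget is \emph{achievable}, and its \emph{cost} is $\sum_ep_eb_e$. In other words, each link is provisioned before the input is known. We aim to describe the achievable budgets and the infimum $\Gamma^*$ of their costs.

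The following assumption is in force throughout, with $C_0$ a sufficiently large absolute constant.

\begin{assum}\label{as:main}
$\tau\ge C_0$, \ $m\ge C_0\log(2\Delta)$, \ and \ $M\ge(d\tau)^{C_0}$.
\end{assum}

For bounded degree, a constant subsystem dimension is therefore enough. By polylogarithmic factors we mean powers of $\log M$, which is $O(\log(d\tau))$ when the overshoot is polynomial.

\section{Data Migration and Simulation}\label{sec:alg}

\subsection{Data Placement}

A \emph{placement} is a map $\pi:\Bl\to\V$ that assigns the block $\D_{ij}$ to the node $\pi(i,j)$. Let $\Bl_v$ be the set of blocks in row $v$ or column $v$. Taking prices as lengths in $\G$, let $\dist$ be the shortest-path distance, and let $\St(U)$ be the least length of a tree containing $U\subseteq\V$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\pi)=m^2\sum_{(i,j)\in\Bl}\dist\big(i,\pi(i,j)\big)+m\tau\sum_{v\in\V}\St\big(\pi(\Bl_v)\big),
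\qquad \Lambda^*=\min_\pi\Lambda(\pi).
\end{equation}
The placement $\pi(i,j)=i$ leaves the data in place and removes the first term. A constant placement centralizes the data and removes the second.

\subsection{``Migration $+$ Simulation'' Algorithm}

Choose a path from $i$ to $\pi(i,j)$ for each block, and a tree containing $\pi(\Bl_v)$ for each $v$.
\begin{enumerate}
\item Send each block along its path, with its entries rounded to $O(\log M)$ bits.
\item Store $\y_v$ at $\pi(v,v)$. To form $\A\y$, broadcast each $\y_j$ over the tree of $j$, compute $\D_{ij}\y_j$ at $\pi(i,j)$, and sum the contributions to row $i$ over the tree of $i$.
\item Use these products to integrate \eqref{eq:sys} up to time $T=\lceil\tau\ln(8dM)\rceil$, starting from each of six independent vectors of random signs.
\item Accept if no entry exceeds $2M\sqrt d$ in modulus at an integer time, and every final entry has modulus at most $1/(4\sqrt d)$.
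\end{enumerate}
The \emph{load} of a link is $m^2$ times the number of chosen paths using it, plus $m\tau$ times the number of chosen trees using it.

\begin{thm}\label{th:upper}
For every $\HH$, $\G$ and $\pi$, the algorithm can be implemented as a verifier that always accepts $(M,\tau)$-stable systems. In every run, the number of bits on each link is at most $C\log^3M$ times its load. In particular, $\Gamma^*\le C\Lambda^*\log^3M$.
\end{thm}

The proof is in Appendix \ref{app:upper}.

\section{Fundamental Limits of Communication}\label{sec:lim}

\subsection{Cut Conditions}

For $S\subseteq\V$, let $b(\partial S)$ be the total budget of the links between $S$ and $\bar S$. Let $\Rw_S=\{(i,j)\in\Bl:i\in S\}$ be the blocks initially held in $S$. A set $\Xs\subseteq\Bl$ \emph{splits} the node $v$ if $\Bl_v$ meets both $\Xs$ and $\Bl\setminus\Xs$. Define
\begin{equation}\label{eq:kappa}
\Phi_S(\Xs)=m^2|\Xs\triangle\Rw_S|+m\tau\,|\{v:\Xs\text{ splits }v\}|,\qquad
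\kappa(S)=\min_{\Xs\subseteq\Bl}\Phi_S(\Xs).
\end{equation}
This is the value of \eqref{eq:Lambda} when each side of the cut acts as a single computer and the two are joined by a link of unit price.

\begin{thm}\label{th:cut}
Let Assumption \ref{as:main} hold.
\begin{itemize}
\item[(i)] Every achievable budget satisfies, for all $S\subseteq\V$,
\[
b(\partial S)\ge\frac{c\,\kappa(S)}{a\log(d\tau)} .
\]
\item[(ii)] If $\HH$ is complete, the factor $a$ can be omitted. In fact, for $|S|\le n/2$,
\[
b(\partial S)\ge\frac{c\,d\min\{m|S|,\tau\}}{\log(d\tau)}\ge\frac{c\,\kappa(S)}{\log(d\tau)} .
\]
\item[(iii)] Conversely, for every $\HH$, if $b\ge0$ and $b(\partial S)\ge\kappa(S)$ for all $S$, then $(C\log n\log^3M)\,b$ is achievable.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:cut}. Part (iii) chooses a placement at random, and so uses the fact that budgets bound expected numbers of bits.

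\subsection{The Optimal Cost}

\begin{thm}\label{th:cost}
Let Assumption \ref{as:main} hold. For every $\HH$, every $\G$ and all link prices,
\[
\frac{c\,\Lambda^*}{a\log n\,\log(d\tau)}\ \le\ \Gamma^*\ \le\ C\Lambda^*\log^3M .
\]
If $\HH$ is complete, the factor $a$ can be omitted.
\end{thm}

The proof is in Appendix \ref{app:cost}.

\begin{rem}
For bounded $a$ or complete $\HH$, formula \eqref{eq:Lambda} gives the tradeoff between moving data and exchanging states. No use of model reduction, sketching, coding or local certificates improves it by more than polylogarithmic factors. This is an algorithm-independent counterpart, for stability verification, of the tradeoff conjectured in \cite{deng} for Sylvester flows.
\end{rem}

\subsection{Examples}

In both examples all prices equal one.

\medskip
\noindent{\bf Example 1.} Let $\HH=\G$ be a path. Since $\HH$ is connected, every $\Xs$ other than $\emptyset$ and $\Bl$ splits a node. Hence $\kappa(S)\ge m\min\{\tau,m|S|,m|\bar S|\}$, and the link $\{i,i+1\}$ needs a budget of at least
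\[
\frac{c\,m\min\{\tau,\ mi,\ m(n-i)\}}{\log(d\tau)} .
\]
Summing over the links and comparing with the two extreme placements gives $\Gamma^*=d\min\{\tau,d\}$ up to polylogarithmic factors. At $\tau=d$, the central link needs $cnm^2/\log d$ bits, while the entire model has fewer than $3nm^2$ entries. By contrast, for symmetric $\A$, a block Cholesky sweep decides stability in exact arithmetic by passing one $m\times m$ matrix over each link.

\medskip
\noindent{\bf Example 2.} Let $\HH$ be complete, let $\G$ be the $\sqrt n\times\sqrt n$ torus, and let $m\le\tau\le d/2$. Put $\ell=\lfloor\sqrt{\tau/m}\rfloor$. Apply Theorem \ref{th:cut}(ii) to all $n$ translates of an $\ell\times\ell$ square. Each link lies in $2\ell$ of their boundaries, so
\[
\Gamma^*\ge c\,nd\sqrt{m\tau}/\log(d\tau).
\]
For a matching placement, select every $\ell$-th horizontal line of the torus, and move each block row to the nearest selected line. Migration costs at most $ndm\ell$. The selected nodes lie in a tree with $O(n/\ell)$ links, so simulation costs $O(nd\tau/\ell)$. Thus $\Gamma^*=nd\sqrt{m\tau}$ up to polylogarithmic factors.

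Centralization has $\Lambda(\pi)$ of order $ndm\sqrt n$, and leaving the data in place gives order $nd\tau$. At $\tau=m\sqrt n$, each exceeds the value of the intermediate placement by a factor of order $n^{1/4}$.

\subsection{Discussions}

\subsubsection{Speed Limits}
Suppose link $e$ carries at most $\beta_e$ bits per round. By Theorem \ref{th:cut}, every verifier needs at least
\[
\frac{c}{a\log(d\tau)}\ \max_{\emptyset\ne S\subsetneq\V}\frac{\kappa(S)}{\beta(\partial S)}
\]
rounds. This includes any verifier obtained by sampling and quantizing a network flow, whatever its gains, order or state dimension.

\subsubsection{Disclosure of Data}
The problem in \cite{deng} also asks that nodes not reveal their blocks directly. Our lower bounds remain valid under this restriction, but migration violates it. The placement $\pi_0(i,j)=i$ transmits no blocks. Joining the migration paths of any $\pi$ to its trees gives
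\[
\Lambda(\pi_0)\le\max\{1,2\tau/m\}\,\Lambda(\pi),
\]
because each block belongs to at most two sets $\Bl_v$. So for $\tau\le m$, migration saves at most a factor of two in \eqref{eq:Lambda}. We make no claim about what can be inferred from the exchanged states.

\section{Deterministic Algorithms}\label{sec:det}

The flows of \cite{deng} are deterministic, whereas the algorithm of Section \ref{sec:alg} is random. For all-to-all couplings this difference is essential. Let $\Gamma^*_{\rm det}$ be the optimal cost of deterministic verifiers. When $\HH$ is complete, the best constant placement has value
\[
\Lambda_{\rm cen}=m^2n\min_{u\in\V}\sum_{i\in\V}\dist(i,u).
\]

\begin{thm}\label{th:det}
Let Assumption \ref{as:main} hold, and let $\HH$ be complete. Every budget met by a deterministic verifier satisfies $b(\partial S)\ge cm^2|S||\bar S|$ for all $S$. Moreover, for every $\G$ and all prices,
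\[
c\,\Lambda_{\rm cen}/\log n\ \le\ \Gamma^*_{\rm det}\ \le\ C\Lambda_{\rm cen}\log M .
\]
\end{thm}

The proof is in Appendix \ref{app:det}. If $\G$ is a path with unit prices and $\tau\le d$, then $\Lambda_{\rm cen}$ has order $nd^2$, while $\Lambda^*\le nd\tau$. Randomization then saves a factor of $d/\tau$, up to polylogarithmic factors.

\section{Conclusion}\label{sec:con}

Under Assumption \ref{as:main}, the cost of verifying stability with couplings of bounded arboricity, or with all-to-all couplings, is given up to polylogarithmic factors by a data placement problem. Three questions remain. First, for general interaction graphs our bounds differ by the factor $a$. Second, the constant $C_0$ is large and has not been optimized, and our lower bounds do not cover scalar subsystems. Third, we charge each link for its own worst input, and do not determine the cost when a single total budget may be shifted among links according to the input.

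\bigskip
\noindent{\bf\Large Appendices}
\appendix

\section{Preliminaries}\label{app:pre}

We use three results from the literature.

\begin{lem}[Unique disjointness \cite{ks,razborov}]\label{le:disj}
Two parties hold subsets of $\{1,\dots,N\}$ with at most one common element. Every public-coin protocol that decides whether the subsets intersect, with error at most $0.44$ on each input, exchanges at least $cN$ bits in the worst case.
\end{lem}

\begin{lem}[Tree embedding \cite{frt,gupta}]\label{le:frt}
For every metric $\dist$ on $\V$ there is a random tree $\mathcal T$ with vertex set $\V$ and positive edge lengths such that, for all $i,j$, we have $\dist_{\mathcal T}(i,j)\ge\dist(i,j)$ surely and $\mathbb E\,\dist_{\mathcal T}(i,j)\le C\log n\cdot\dist(i,j)$.
\end{lem}

Root such a tree. For each of its edges $g$, let $l_g$ be its length and $S_g$ the set of nodes below it. For any budget $b$, some outcome of $\mathcal T$ satisfies
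\begin{equation}\label{eq:frt}
\sum_gl_g\,b(\partial S_g)=\sum_{e=\{i,j\}\in\E}b_e\dist_{\mathcal T}(i,j)\le C\log n\sum_ep_eb_e .
\end{equation}

\begin{lem}[Balanced crown decomposition {\cite[Definition 6 and Theorem 7]{casel}}]\label{le:crown}
Let $r\ge1$ be an integer, and let at least $r$ nodes of the connected graph $\HH$ be designated as terminals. Then $\V$ can be partitioned into a crown, a set of heads and a body, with the following properties.
\begin{itemize}
\item[(i)] No edge joins the crown to the body. Each connected component of the crown has fewer than $r$ terminals.
\item[(ii)] There are disjoint connected sets, one for each head, each consisting of that head and some crown nodes, and each containing at least $r$ terminals.
\item[(iii)] The body is partitioned into connected sets, called parts, each containing between $r$ and $3r$ terminals.
\end{itemize}
\end{lem}

The cited theorem is stated for node weights. The form above follows by giving terminals weight $n$ and other nodes weight $1$, and taking the weight threshold to be $rn$.

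\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

Put $\epsilon=1/(8\sqrt d\,MT)$. If an entry exceeds $2M\sqrt d$ in modulus at an integer time, its holder records a rejection and resets the entry to zero. Each unit time step therefore starts from a vector of norm at most $2Md$.

To advance $\y$ by one unit of time, compute $\uu_0=\y$ and $\uu_j=\A\uu_{j-1}/j$ for $j\le P$, and sum these vectors. Round all data and messages to multiples of $2^{-B}$. Since $\|\A\|\le1$, truncation contributes an error of at most $4Md/(P+1)!$, and rounding contributes at most $(Pd)^CM2^{-B}$. As $M\ge d\tau$, some $P,B=O(\log M)$ make the total error at most $\epsilon$. In the absence of resets, the computed states thus satisfy
\begin{equation}\label{eq:step}
\|\y(k+1)-e^{\A}\y(k)\|\le\epsilon .
\end{equation}

If $\A$ is $(M,\tau)$-stable, then $\|\y(k)\|\le M\sqrt d\,e^{-k/\tau}+Mk\epsilon$. No reset occurs, and $\|\y(T)\|\le1/(4\sqrt d)$. The algorithm accepts.

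If $\A$ is not Hurwitz, choose a complex unit vector $\vv$ with $\vv^*e^{\A}=\gamma\vv^*$ and $|\gamma|\ge1$. For random signs, $\mathbb E|\vv^*\y(0)|^2=1$ and $\mathbb E|\vv^*\y(0)|^4\le3$. The Paley--Zygmund inequality gives $|\vv^*\y(0)|\ge1/2$ with probability at least $3/16$. On this event, either a reset occurs, or \eqref{eq:step} gives $\|\y(T)\|\ge1/2-T\epsilon>1/4$. Both lead to rejection. The acceptance probability is at most $(13/16)^6<1/3$.

There are $6TP=O(\tau\log^2M)$ products. Each sends $2m$ numbers of $O(\log M)$ bits over each link of each tree. Migration sends $m^2$ such numbers over each link of each path. Finally, the union of the paths and trees is connected and contains $\V$, because $\HH$ is connected. The verdict can be collected and announced with two bits per link of this union. Shortest paths and shortest trees give the stated cost. \hfill$\Box$

\section{Proof of Theorem \ref{th:cut}}\label{app:cut}

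We first construct a transmission line on an arbitrary tree, and use it to build systems whose stability encodes disjointness. We then prove two combinatorial lemmas and combine the results.

\subsection{A Transmission Line on a Tree}

Let $W$ be a tree with root $o$. Its \emph{height} is the largest number of vertices on a path starting at $o$. Let $n_v$ be the number of vertices in the subtree rooted at $v$. Set $\J_{uv}=\sqrt{n_u/n_v}$ if $u$ is a child of $v$, and $\J_{uv}=0$ otherwise. Define
\[
\N=\J-\J^T-\operatorname{diag}\{1/n_v\},\qquad \rho_v=\sqrt{|W|/n_v},\qquad
h_v(z)=\rho_v\,\ee_v^T(z\I-\N)^{-1}\ee_o .
\]
The columns of $\J$ have disjoint supports and norms at most one, and $\N+\N^T\preceq0$. Hence
\begin{equation}\label{eq:passive}
\|\N\|\le3,\qquad \|(z\I-\N)^{-1}\|\le1/\re z\quad\text{for }\re z>0 .
\end{equation}

\begin{lem}\label{le:line}
Suppose $W$ has height at most $D$. If $\re z>0$ and $16|z|(1+\ln|W|)\le1$, then for every $v\in W$,
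\[
e^{-1-2D\re z}\le|h_v(z)|^2\le e .
\]
\end{lem}

\begin{proof}
Starting from the leaves, define
\[
s_v=\frac1{n_v}+\sum_{u\text{ child of }v}\frac{n_u}{n_v}\,g_u,\qquad g_v=\frac1{z+s_v}.
\]
Eliminating variables from the leaves in $(z\I-\N)\phi=\ee_o$ gives $\phi_o=g_o$, and $\phi_u=\sqrt{n_u/n_v}\,g_u\phi_v$ for each child $u$ of $v$. If $o=v_0,\dots,v_j=v$ is the path to $v$, it follows that $h_v=\prod_{i=0}^jg_{v_i}$.

The map $g\mapsto1/(z+g)$ sends the open right half-plane into itself. It fixes $\zeta=\sqrt{1+z^2/4}-z/2$, and $|\zeta-1|\le|z|\le1/16$. By the Schwarz--Pick lemma it maps the set
\[
\mathcal D=\{g:\ |g-\zeta|\le|z|\,|g+\bar\zeta|\}
\]
into itself. This set is a Euclidean disc that contains $1$ and lies in $\{|g-1|\le4|z|\}$. Each $s_v$ is a convex combination of $1$ and the values $g_u$ at the children of $v$. By induction, all $s_v$ and $g_v$ lie in $\mathcal D$. In particular their real parts lie in $[3/4,5/4]$.

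Since $|g_v|^2=\re g_v/(\re z+\re s_v)$, we have
\begin{equation}\label{eq:tele}
|h_v|^2=\frac{\re g_{v_0}}{\re s_{v_j}}\cdot\prod_{i<j}\frac{\re g_{v_{i+1}}}{\re s_{v_i}}\cdot\prod_{i\le j}\Big(1+\frac{\re z}{\re s_{v_i}}\Big)^{-1}.
\end{equation}
The diameter of $\mathcal D$ is at most $8|z|$, and $g_{v_{i+1}}$ has weight $n_{v_{i+1}}/n_{v_i}$ in $s_{v_i}$. Therefore
\[
|g_{v_{i+1}}-s_{v_i}|\le8|z|\Big(1-\frac{n_{v_{i+1}}}{n_{v_i}}\Big)\le8|z|\ln\frac{n_{v_i}}{n_{v_{i+1}}}.
\]
These bounds telescope. The product of the first two factors of \eqref{eq:tele} thus has natural logarithm at most $16|z|(1+\ln|W|)\le1$ in modulus. The third factor lies in $[e^{-2D\re z},1]$.
\end{proof}

\subsection{Encoding Disjointness by Resonance}

In this subsection matrices are complex. We say that one state \emph{reads} another with weight $\gamma$ if $\gamma$ is the matrix entry in the row of the first and the column of the second. Put
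\[
\alpha=\frac{10}{\tau},\qquad \delta=\frac1{16(1+2\ln(1/\alpha))},\qquad k_0=\Big\lfloor\frac{\delta}{200\alpha}\Big\rfloor .
\]
Since $\tau\ge C_0$, we have $4\sqrt\alpha\le\delta$, $1\le k_0\le1/\alpha$ and $k_0\ge c\tau/\log\tau$.

A \emph{cell} is specified by integers $1\le w\le d$ and $1\le k\le k_0$, a rooted tree $W$ of height at most $1/\alpha$ with $|W|\le\alpha^{-2}$, and vertices $u_1,\dots,u_k,v_1,\dots,v_k$ of $W$. Repeated vertices are allowed. The \emph{size} of the cell is $wk$. Set
\[
q=400\lceil\log(2w)\rceil,\qquad \eta=\alpha^2/w,\qquad \omega_f=100\alpha f\quad(1\le f\le k),
\]
and define $\theta>0$ by $\eta^2\theta^{q-1}=(2\alpha)^q$. Then
\[
\omega_k\le\delta/2,\qquad 2\alpha\le\theta=2\alpha(2w^2/\alpha^3)^{1/(q-1)}\le4\sqrt\alpha\le1 .
\]
A \emph{filter of index $f$} is a sequence of $q$ states with diagonal entries $\ii\omega_f$, in which each state after the first reads its predecessor with weight $\theta$.

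Given arrays $x,y\in\{0,1\}^{k\times w}$, the matrix $\K(x,y)$ consists of six stages connected in a cycle.
\begin{enumerate}
\item One copy of $\N$. Its root reads the root of stage 6 with weight $1$.
\item Filters of indices $1,\dots,k$. The first state of filter $f$ reads vertex $u_f$ of stage 1 with weight $\eta\rho_{u_f}$.
\item $w$ copies of $\N^T$. Vertex $u_f$ of copy $\ell$ reads the last state of filter $f$ of stage 2 with weight $\eta\rho_{u_f}x_{f\ell}$.
\item $w$ copies of $\N$. The root of copy $\ell$ reads the root of copy $\ell$ of stage 3 with weight $1$.
\item Filters of indices $1,\dots,k$. For each $\ell$, the first state of filter $f$ reads vertex $v_f$ of copy $\ell$ of stage 4 with weight $\eta\rho_{v_f}y_{f\ell}$.
\item One copy of $\N^T$. Its vertex $v_f$ reads the last state of filter $f$ of stage 5 with weight $\eta\rho_{v_f}$.
\end{enumerate}
The array $x$ occurs only in rows of stage 3, and $y$ only in rows of stage 5.

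\begin{lem}\label{le:cell}
The matrix $\A(x,y)=(\K(x,y)-\alpha\I)/5$ has norm at most one.
\begin{itemize}
\item[(i)] If $\sum_{f,\ell}x_{f\ell}y_{f\ell}=0$, it is $(M,\tau)$-stable.
\item[(ii)] If $\sum_{f,\ell}x_{f\ell}y_{f\ell}=1$, it has an eigenvalue with real part at least $1/\tau$.
\end{itemize}
\end{lem}

\begin{proof}
Each stage has norm at most $3$. The two couplings between roots have norm $1$. Each other coupling has at most $kw$ nonzero entries, of modulus at most $\alpha/w$, and so has norm at most $1$. The couplings form a block permutation pattern. Hence $\|\K\|\le4$ and $\|\A(x,y)\|\le1$.

\medskip
\noindent{\bf Step 1: The loop gain.} Write $\K=\K_0+\ee_{\rm in}\ee_{\rm out}^T$, where the two coordinate vectors select the roots of stages 1 and 6. The matrix $\K_0$ is block lower bidiagonal, with no eigenvalue in $\re z>0$. Put $L(z)=\ee_{\rm out}^T(z\I-\K_0)^{-1}\ee_{\rm in}$. Then
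\begin{equation}\label{eq:det}
\det(z\I-\K)=(1-L(z))\det(z\I-\K_0).
\end{equation}
Multiplying the transfer matrices of the six stages gives
\[
L=\sum_{f,f'}\Big(\sum_\ell x_{f\ell}y_{f'\ell}\Big)h_{u_f}^2h_{v_{f'}}^2F_fF_{f'},\qquad
F_f(z)=\Big(\frac{2\alpha}{z-\ii\omega_f}\Big)^q .
\]
Let $E$ be the sum of the terms with $f\ne f'$. We claim that, for all $x$ and $y$,
\begin{equation}\label{eq:cross}
|E(z)|\le1/2\qquad\text{whenever }\re z\ge\alpha/2 .
\end{equation}

Suppose first that $|z|\le\delta$, so that Lemma \ref{le:line} applies. Let $\omega_{f_0}$ be a frequency nearest to $\im z$. Then $|F_{f_0}|\le4^q$. For $f\ne f_0$ we have $|z-\ii\omega_f|\ge50\alpha|f-f_0|$, so $\sum_{f\ne f_0}|F_f|\le4\cdot25^{-q}$. Consequently,
\[
|E|\le e^2w\big(8\,(4/25)^q+16\cdot25^{-2q}\big)\le1/2 .
\]
If $|z|>\delta$, then $|F_f|\le(4\alpha/\delta)^q\le\alpha^{q/2}$ for all $f$. Also $|h_v|\le2\alpha^{-2}$ by \eqref{eq:passive}. Thus $|E|\le16wk^2\alpha^{q-8}\le16w\alpha^{q-10}\le1/2$. This proves \eqref{eq:cross}.

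\medskip
\noindent{\bf Step 2: Disjoint arrays.} In case (i), $L=E$. On $\re z\ge\alpha/2$, each copy of $\N$ or $\N^T$ has resolvent norm at most $2/\alpha$. Each filter has resolvent norm at most
\[
\frac{2q}{\alpha}\Big(\frac{2\theta}{\alpha}\Big)^{q-1}=q\,4^qw^2\alpha^{-4}\le(d\tau)^C .
\]
There are six stages, so $\mathbf R_0=(z\I-\K_0)^{-1}$ has norm at most $(d\tau)^C$. By \eqref{eq:cross}, a bound of the same form holds for
\[
(z\I-\K)^{-1}=\mathbf R_0+\frac{\mathbf R_0\ee_{\rm in}\ee_{\rm out}^T\mathbf R_0}{1-L(z)} .
\]
Substitute $s=(z-\alpha)/5$. The resolvent of $\A(x,y)$ then exists and has norm at most $(d\tau)^C$ on $\re s\ge-1/\tau$. It has norm at most $1$ on $|s|=2$. Cauchy's formula on the boundary of $\{|s|\le2,\ \re s\le-1/\tau\}$, which has length at most $4\pi$, gives
\[
\|e^{\A(x,y)t}\|\le2(d\tau)^Ce^{-t/\tau}.
\]
The exponent $C$ does not depend on $C_0$, so (i) follows when $C_0$ is large enough.

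\medskip
\noindent{\bf Step 3: A unique intersection.} In case (ii), $L=h_{u_f}^2h_{v_f}^2F_f^2+E$ for one index $f$. Put $z_0=\ii\omega_f+2\alpha$. On the disc $|z-z_0|\le\alpha$ we have $\alpha\le\re z\le3\alpha$ and $|z|\le\delta$. By Lemma \ref{le:line} and \eqref{eq:cross}, the function
\[
\psi=h_{u_f}^2h_{v_f}^2/(1-E)
\]
is holomorphic there, with $e^{-15}\le|\psi|\le e^{15}$. Write $\psi=e^\varphi$ with $\varphi$ holomorphic and $|\im\varphi(z_0)|\le\pi$. The Borel--Carath\'eodory inequality gives
\[
|\varphi(z)|\le2\cdot15+3|\varphi(z_0)|\le80\qquad\text{for }|z-z_0|\le\alpha/2 .
\]
Since $q\ge400$, we have $|2\alpha(e^{\varphi/(2q)}-1)|<\alpha/2$ on this smaller disc. By Rouch\'e's theorem, the disc contains a solution of
\[
z-z_0=2\alpha\big(e^{\varphi(z)/(2q)}-1\big).
\]
At this point $(z-\ii\omega_f)^{2q}=(2\alpha)^{2q}\psi(z)$, which means $L(z)=1$. By \eqref{eq:det}, $z$ is an eigenvalue of $\K$. As $\re z\ge3\alpha/2$, the eigenvalue $(z-\alpha)/5$ of $\A(x,y)$ has real part at least $1/\tau$.
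\end{proof}

An \emph{embedding} of a family of cells across the cut $(S,\bar S)$ assigns each of their states to a node of $\V$, subject to three conditions.
\begin{itemize}
\item Each node receives at most $m/2$ states.
\item A state reads only states at the same node or at neighbors in $\HH$.
\item In each cell, the rows depending on $x$ lie on one side of the cut, and the rows depending on $y$ lie on the other.
\end{itemize}

\begin{lem}\label{le:embed}
If cells of total size $N$ can be embedded across $(S,\bar S)$, then every achievable budget satisfies $b(\partial S)\ge cN$.
\end{lem}

\begin{proof}
Take the direct sum of the matrices $\A(x,y)$ of the cells. Replace each complex state by its real and imaginary parts. The resulting real matrix is unitarily similar to the direct sum of the complex matrix and its conjugate. Give each unused state the dynamics $\dot\xi=-\xi$. We obtain an admissible matrix whose rows in $S$ depend on one $N$-bit string, and whose rows in $\bar S$ depend on another. By Lemma \ref{le:cell}, it is $(M,\tau)$-stable if the strings are disjoint, and it is not Hurwitz if they intersect exactly once.

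Two parties holding these strings can run the verifier, one playing $S$ and the other $\bar S$. They exchange only the bits that cross the cut, and the expected number of these is at most $b(\partial S)$. Stop them if more than $10\,b(\partial S)$ bits would be needed. By Markov's inequality the error is at most $1/3+1/10<0.44$, so Lemma \ref{le:disj} applies.
\end{proof}

\subsection{Two Combinatorial Lemmas}

Fix $S\subseteq\V$ and an integer $r\ge1$. For sets $W,Z\subseteq\V$, define
\[
\val(W)=\min\{r,\ |W\cap S|,\ |W\cap\bar S|\},\qquad
\mu(Z)=r|Z|+\sum_U\min\{|U\cap S|,\ |U\cap\bar S|\},
\]
where $U$ ranges over the connected components of $\HH-Z$.

\begin{lem}\label{le:pack}
There are a set $Z\subseteq\V$ and a family of rooted subtrees of $\HH$, each of height at most $14r$, such that every node lies in at most three of the trees and their values sum to at least $\mu(Z)/5$.
\end{lem}

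\begin{proof}
We first find connected sets with these properties, ignoring height. If one side of the cut has fewer than $r$ nodes, take $Z=\emptyset$ and the single set $\V$.

Otherwise apply Lemma \ref{le:crown} twice, with terminals $S$ and with terminals $\bar S$. For each part of either decomposition, add to $\HH$ a new vertex adjacent to all nodes of that part. Call the heads and new vertices of the first decomposition \emph{sources}, and those of the second \emph{sinks}. By Menger's theorem, for some $\nu$ there are $\nu$ vertex-disjoint paths from sources to sinks, and a set of $\nu$ vertices meeting all such paths. We may assume that the disjoint paths have no source or sink in their interiors.

In each disjoint path, replace each end by its connected set from Lemma \ref{le:crown}(ii) or (iii). This gives $\nu$ connected subsets of $\V$, each of value $r$. A node lies in at most one path and in at most one set of each decomposition, so it lies in at most three of these subsets.

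Let $Z$ consist of the separating vertices that belong to $\V$. Call a part \emph{deleted} if its new vertex is in the separator. Let $Y$ be the set of terminals in deleted parts, each part contributing the terminals of its own decomposition. Then $|Z|\le\nu$ and $|Y|\le3r\nu$.

Consider a component $U$ of $\HH-Z$. For at least one of the two decompositions, $U$ contains no head and meets no undeleted part. Otherwise some path from a source to a sink would avoid the separator. Being connected, $U$ lies entirely in the crown or entirely in the body of that decomposition. In the first case it has fewer than $r$ terminals. In the second case all its terminals lie in $Y$. Either way,
\[
\min\{|U\cap S|,|U\cap\bar S|\}\le\val(U)+|U\cap Y| .
\]
Hence $\mu(Z)\le4r\nu+\sum_U\val(U)$. So either the $\nu$ subsets above or the components of $\HH-Z$ have total value at least $\mu(Z)/5$.

It remains to replace each connected set $W$ of value $k\ge1$ by disjoint subtrees of $W$, of height at most $14k$ and total value at least $k$. Take a spanning tree of $W$ and a maximal set of centers at pairwise tree distance greater than $4k$. Assign each vertex to a nearest center, breaking ties by a fixed order of the centers. The resulting pieces are subtrees of radius at most $4k$. Each contains the ball of radius $2k$ about its center. Since $|W|\ge2k$, each has at least $2k$ vertices.

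Label each piece by a side of the cut that contains at least half of it. If two adjacent pieces have different labels, their union has value at least $k$. Rooted at one of the two centers, it has height at most $12k+2\le14k$. Otherwise all pieces have the same label, say $S$. Their values then sum to at least $\min\{r,|W\cap\bar S|\}\ge k$.
\end{proof}

\begin{lem}\label{le:nested}
If $b\ge0$ and $b(\partial S)\ge\kappa(S)$ for all $S$, then $\Lambda^*\le C\log n\sum_ep_eb_e$ for all prices $p$.
\end{lem}

\begin{proof}
The indicator that $\Xs$ splits $v$ equals $\mathbf 1[\Xs\cap\Bl_v\ne\emptyset]+\mathbf 1[\Bl_v\not\subseteq\Xs]-1$, which is submodular in $\Xs$. Checking the first term of \eqref{eq:kappa} block by block, we obtain, for $S\subseteq S'$,
\[
\Phi_S(\Xs\cap\Xs')+\Phi_{S'}(\Xs\cup\Xs')\le\Phi_S(\Xs)+\Phi_{S'}(\Xs').
\]
Let $\Xs(S)$ be a minimizer of $\Phi_S$ with the fewest elements. If $\Xs'$ minimizes $\Phi_{S'}$, the inequality shows that $\Xs(S)\cap\Xs'$ minimizes $\Phi_S$. Therefore $\Xs(S)\subseteq\Xs'$. In particular, nested node sets give nested block sets.

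Also $\Phi_{\bar S}(\Bl\setminus\Xs)=\Phi_S(\Xs)$. If $S$ and $S'$ are disjoint, then $S\subseteq\V\setminus S'$ and $\Bl\setminus\Xs(S')$ minimizes $\Phi_{\V\setminus S'}$. Hence $\Xs(S)$ and $\Xs(S')$ are disjoint.

Choose a rooted tree $\mathcal T$ satisfying \eqref{eq:frt}. By the two properties just proved, for each block $(i,j)$ the edges $g$ with $(i,j)\in\Xs(S_g)$ form a path, possibly empty, descending from the root. Place the block at the lower end of this path. The blocks placed below $g$ are then exactly $\Xs(S_g)$.

In $\mathcal T$, the migration path of a block uses $g$ exactly when the block is in $\Xs(S_g)\triangle\Rw_{S_g}$. The smallest subtree containing $\pi(\Bl_v)$ uses $g$ exactly when $\Xs(S_g)$ splits $v$. Each edge $g$ can be replaced by a path of $\G$ of length at most $l_g$. Thus
\[
\Lambda(\pi)\le\sum_gl_g\,\kappa(S_g)\le\sum_gl_g\,b(\partial S_g),
\]
and \eqref{eq:frt} completes the proof.
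\end{proof}

\subsection{Proof of Theorem \ref{th:cut}}

Write $\lambda=\log(d\tau)$. Every cell below has $w\le\min\{d,m\Delta\}$. By Assumption \ref{as:main}, its filter length satisfies $q\le m/12$ and $q\le C\lambda$. In Steps 1--4, $b$ is achievable and $\emptyset\ne S\ne\V$.

\medskip
\noindent{\bf Step 1: Complete bipartite subgraphs.} Let $I$ and $J$ be nonempty node sets on opposite sides of the cut, with every node of $I$ adjacent in $\HH$ to every node of $J$. Take a cell whose tree has one vertex, with
\[
w=|J|\lfloor m/10\rfloor,\qquad k=\min\{k_0,\ |I|\lfloor m/(8q)\rfloor\}.
\]
For each $\ell$, put copy $\ell$ of stages 3 and 4 at a common node of $J$, using $\lfloor m/10\rfloor$ indices per node. Put stages 1 and 6 at one node of $J$. For each $f$, put both filters of index $f$ at one node of $I$, using at most $\lfloor m/(8q)\rfloor$ indices per node.

The rows depending on $x$ lie in $J$, and those depending on $y$ lie in $I$. This is an embedding with at most $m/4$ states per node, and
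\begin{equation}\label{eq:biclique}
wk\ge c\,m|J|\min\{m|I|,\tau\}/\lambda .
\end{equation}
If $\HH$ is complete and $|S|\le n/2$, take $I=S$ and $J=\bar S$, and apply Lemma \ref{le:embed}. The choices $\Xs=\emptyset$ and $\Xs=\Rw_S$ give $\kappa(S)\le d\min\{m|S|,\tau\}$. Since $\kappa(S)=\kappa(\bar S)$, this proves (ii).

\medskip
\noindent{\bf Step 2: Crossing edges.} Now let $\HH$ be arbitrary, and let $\chi$ be the number of its edges crossing the cut. Orient $\HH$ with out-degrees at most $a$. Each node with an outgoing crossing edge selects one such edge. At least $\chi/a$ edges are selected.

Group the selected edges into stars according to the node at which they end. Each node is the center of at most one star and a leaf of at most one. Apply Step 1 to each star, with $I$ its center and $J$ its leaves. Together these cells use at most $m/2$ states per node. By \eqref{eq:biclique} and Lemma \ref{le:embed},
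\begin{equation}\label{eq:edges}
b(\partial S)\ge c\,\chi\,m\min\{m,\tau\}/(a\lambda).
\end{equation}
The set $\Rw_S$ splits only endpoints of crossing edges, so $\kappa(S)\le2m\tau\chi$. This proves (i) when $\tau\le m$.

\medskip
\noindent{\bf Step 3: Data away from the cut.} Suppose $\tau>m$, and put $r=\lceil\tau/m\rceil\le2\tau/m$. Take $Z$ and the trees of Lemma \ref{le:pack}, discarding trees of value zero.

In a tree of value $j$, choose $j$ nodes on each side of the cut, and keep only their paths to the root. The remaining tree $W$ has height at most $14r\le1/\alpha$ and at most $28r^2\le\alpha^{-2}$ vertices. Build a cell on $W$ with
\[
w=\lfloor m/48\rfloor,\qquad k=\min\{k_0,\ j\lfloor m/(12q)\rfloor\}.
\]
Take the $u_f$ among the chosen nodes of $S$ and the $v_f$ among the chosen nodes of $\bar S$, using each node at most $\lfloor m/(12q)\rfloor$ times. Put every copy of a tree vertex at that vertex. Put filter $f$ of stage 2 at $u_f$, and filter $f$ of stage 5 at $v_f$.

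This cell uses at most $2w+2+m/12\le m/6$ states per node. Each node lies in at most three trees, so all the cells can be embedded together. As $mj\le2\tau$, the size of the cell is at least $cm\min\{\tau,mj\}/\lambda\ge cm^2j/\lambda$. Lemmas \ref{le:embed} and \ref{le:pack} give
\begin{equation}\label{eq:trees}
b(\partial S)\ge c\,m^2\mu(Z)/\lambda .
\end{equation}

\medskip
\noindent{\bf Step 4: A matching placement across the cut.} Label each component of $\HH-Z$ by a side containing at least half of it. Call its nodes on the other side \emph{minority nodes}. Define $\Xs$ as follows. A block with an endpoint outside $Z$ belongs to $\Xs$ exactly when the component of that endpoint has label $S$. This is consistent, since two endpoints outside $Z$ lie in the same component. A block with both endpoints in $Z$ belongs to $\Xs$ exactly when it belongs to $\Rw_S$. Only nodes of $Z$ can be split.

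Let $Z'$ be the union of $Z$ and the minority nodes, so that $|Z'|\le\mu(Z)$. At most $2\chi$ blocks have their endpoints on opposite sides of the cut. If any other block lies in $\Xs\triangle\Rw_S$, each of its endpoints outside $Z$ is a minority node. Both its endpoints therefore lie in $Z'$. The orientation shows that there are at most $(2a+1)|Z'|$ such blocks. Since $m\tau|Z|\le m^2r|Z|\le m^2\mu(Z)$, we conclude that
\[
\kappa(S)\le2m^2\chi+4a\,m^2\mu(Z).
\]
By \eqref{eq:edges} and \eqref{eq:trees}, the right side is at most $Ca\lambda\,b(\partial S)$. This proves (i).

\medskip
\noindent{\bf Step 5: Achievability.} Let $b$ satisfy the hypothesis of (iii). There are finitely many choices of a placement with its paths and trees. By Lemma \ref{le:nested}, for every positive price vector some choice has priced load at most $C\log n\sum_ep_eb_e$. By continuity the same holds for nonnegative prices. The minimax theorem gives a distribution on the choices under which each link $e$ has expected load at most $C\log n\cdot b_e$. Draw a choice using the public random string, and apply Theorem \ref{th:upper}. \hfill$\Box$

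\section{Proof of Theorem \ref{th:cost}}\label{app:cost}

The upper bound is Theorem \ref{th:upper}. If $b$ is achievable, Theorem \ref{th:cut}(i) shows that $Ca\log(d\tau)\,b$ satisfies the hypothesis of Lemma \ref{le:nested}. Hence
\[
\Lambda^*\le Ca\log n\,\log(d\tau)\sum_ep_eb_e .
\]
For complete $\HH$, use Theorem \ref{th:cut}(ii) instead. \hfill$\Box$

\section{Proof of Theorem \ref{th:det}}\label{app:det}

\noindent{\bf Step 1: A separated family.} Assume $1\le|S|\le n/2$. Put $k_1=\lfloor m|S|/4\rfloor$ and $k_2=\lfloor d/4\rfloor\ge k_1$. For an absolute constant $C_1\ge1$, at least half of all $k_1\times k_2$ sign matrices have norm at most $C_1\sqrt{k_2}$ \cite[Theorem 4.4.5]{vershynin}. By Hoeffding's inequality, a Hamming ball of radius $k_1k_2/4$ contains at most a fraction $e^{-k_1k_2/8}$ of all sign matrices.

A greedy choice therefore gives at least $\frac12e^{k_1k_2/8}$ sign matrices that satisfy the norm bound and differ pairwise in at least a quarter of their entries. Divide them by $C_1\sqrt{k_2}$, and put $\epsilon=1/(2C_1^2)$. The resulting matrices have spectral norm at most one and equal Frobenius norms. Any two distinct members $\PP,\Q$ thus satisfy
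\begin{equation}\label{eq:trace}
\operatorname{tr}\big((\Q-\PP)\Q^T\big)=\tfrac12\|\Q-\PP\|_F^2\ge\epsilon k_1 .
\end{equation}

\medskip
\noindent{\bf Step 2: The cut bound.} For members $\PP,\Q$ of the family, consider
\[
3\dot\z=-\z+\PP\uu,\qquad 3\dot{\tilde\z}=-\tilde\z+\Q\uu,\qquad 3\dot\uu=-\epsilon\uu+\Q^T(\tilde\z-\z).
\]
Place $\z\in\R^{k_1}$ in $S$, and place $\tilde\z\in\R^{k_1}$ and $\uu\in\R^{k_2}$ in $\bar S$. Unused states decay at unit rate. The system is admissible. Its rows in $S$ depend only on $\PP$, and its other rows only on $\Q$.

If $\PP=\Q$, the system is block triangular in the coordinates $(\tilde\z-\z,\uu,\z)$. Its diagonal blocks are $-\I/3$, $-\epsilon\I/3$ and $-\I/3$, and its couplings are bounded. Hence $\|e^{\A t}\|\le Ce^{-\epsilon t/6}$, and the system is $(M,\tau)$-stable.

If $\PP\ne\Q$, then by \eqref{eq:trace} the matrix $(\Q-\PP)\Q^T$ has an eigenvalue $\gamma$ with $\re\gamma\ge\epsilon$. The equations for $(\tilde\z-\z,\uu)$ show that $s/3$ is an eigenvalue of the system whenever $(s+1)(s+\epsilon)=\gamma$. One root is
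\[
s=-\tfrac12(1+\epsilon)+\sqrt{\tfrac14(1-\epsilon)^2+\gamma}\,.
\]
It has $\re s\ge0$, because $\re\sqrt\xi\ge\sqrt{\re\xi}$ whenever $\re\xi\ge0$. So the system is not Hurwitz.

A deterministic verifier must produce different transcripts across the cut on $(\PP,\PP)$ and on $(\Q,\Q)$. Otherwise it would produce the same transcript on $(\PP,\Q)$, and the nodes of $S$ would accept. There are fewer than $2^{b(\partial S)+1}$ transcripts. Hence $b(\partial S)\ge ck_1k_2\ge cm^2|S||\bar S|$.

\medskip
\noindent{\bf Step 3: The total cost.} For a tree satisfying \eqref{eq:frt},
\[
\sum_gl_g|S_g|(n-|S_g|)=\sum_{i<j}\dist_{\mathcal T}(i,j)\ge\frac n2\min_u\sum_i\dist(i,u).
\]
Together with Step 2 and \eqref{eq:frt}, this gives the lower bound.

For the upper bound, send all entries to a minimizing node $u$, rounded with error at most $1/(4dM\tau)$. This takes $O(\log M)$ bits per entry. The node $u$ accepts exactly when some $(M,\tau)$-stable matrix has the same rounded entries, and announces the verdict. An $(M,\tau)$-stable matrix has resolvent norm at most $M\tau$ on $\re s\ge0$. Any matrix with the same rounded entries is within $1/(2M\tau)$ of it in norm, and is therefore Hurwitz. So the verdict is correct. \hfill$\Box$

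\end{document}
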